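\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Statistical Price of Polynomial Time in a Continuous Piecewise Linear Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous piecewise linear regression functions are commonly fitted as a difference of two maxima of $k$ planes. In fixed dimension $d$, with Gaussian errors, log-concave covariates and bounded coefficients, least squares has in-sample risk $O(k\log n/n)$, also after a small amount of Nesterov smoothing. We ask how much of this accuracy can be kept in time polynomial in $n$ and $k$. We give a polynomial-time estimator with risk $O(k^2\log^3 n/n)$ and show that, for $d\ge6$, the exponent $2$ is optimal under the partite planted clique conjecture. The ordinary planted clique conjecture already excludes every exponent below $3/2$. The lower bounds hold when $n$ is any sufficiently large fixed power of $k$, and for every efficiently samplable design whose density is bounded above and below on some cube. Thus, under either conjecture, no polynomial-time method matches the worst-case risk of least squares, even with six independent Gaussian covariates.
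\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider i.i.d.\ observations $(X_i,Y_i)$, $i=1,\dots,n$, from the model
\[
Y=g_\theta(X)+\eps ,
\]
where $X$ has distribution $P$ on $\R^d$, the error $\eps\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$ is known. The regression function is continuous and piecewise affine (PWA). Every such function is a difference of two convex PWA functions \citep{KS87}, so we write
\begin{equation}\label{eq:model}
g_\theta=h_1-h_2,\qquad h_1=\max_{j\le k_1}\ell_{1,j},\qquad h_2=\max_{j\le k_2}\ell_{2,j},
\end{equation}
where $\theta$ collects the coefficients of the affine functions (planes) $\ell_{1,j}$ and $\ell_{2,j}$. Let $\G(k_1,k_2)$ be the class of these functions. Let $\G_k$ be the subclass with $k_1=k_2=k$ and $\theta\in\Theta_k=[-1,1]^{2k(d+1)}$. An estimator returns fitted values $\hat g=(\hat g_1,\dots,\hat g_n)$, and its risk is
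\[
R_n(\hat g,g)=\E\,\frac1n\sum_{i=1}^n\big(\hat g_i-g(X_i)\big)^2 .
\]
The dimension $d$ is fixed throughout, whereas the number of planes may grow.

The least squares estimator (LSE) over $\G_k$ has risk $O(k\log n/n)$, but its criterion is neither smooth nor convex. \citet{HBS25} replace both maxima in \eqref{eq:model} by the smooth approximations of \citet{Nesterov05} and run a quasi-Newton method along a decreasing sequence of smoothing parameters. Their aim is a computable estimator that loses nothing against the LSE. For a maximum of two planes they show that the minimizer of the smoothed criterion has the limit law of the LSE, and they expect similar results for more planes. This leaves the question behind their proposal: \emph{for general $k$, can any polynomial-time estimator match the LSE, and if not, how close can it come?}

Two examples show what is at stake.

\begin{example}\label{ex:grid}
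Let $g(x)=h_1(x_1)-h_2(x_2)$, where $h_1$ and $h_2$ have $k$ pieces each. This function has $O(k)$ parameters but $k^2$ regions of linearity. Someone who knows the regions and fits a separate plane on each has risk of order $k^2/n$ for large $n$. The LSE gains a factor of almost $k$ because it pools the regions that share a parameter.
\end{example}

\begin{example}\label{ex:cancel}
For convex PWA functions $w$, $V$ and $H$, and with $t_+=\max\{t,0\}$,
\begin{equation}\label{eq:cancel}
\max\{w,H\}-\max\{w+V_+,H\}=-V_++\big(\min\{V,H-w\}\big)_+ .
\end{equation}
To see this, distinguish the cases $H\le w$, $w<H<w+V_+$ and $H\ge w+V_+$. The functions $w$ and $H$ occur in both maxima and cancel, except where $V>0$ and $H>w$. With $O(k)$ planes, this exceptional set can be made to have $k^2$ tiny components, each located jointly by planes of $w$ and of $H$. Pooling these components requires finding the cancelled planes first.
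\end{example}

Our results say that pooling is, in the worst case, computationally out of reach, and that nothing else is lost apart from logarithms.
\begin{enumerate}
\item We prove a lower bound for all polynomial-time estimators (Theorem~\ref{thm:lower}). Let $d\ge6$, and let $P$ be efficiently samplable with a density bounded above and below on some cube. Let $n=k^A$ for any fixed integer $A\ge86$. Under the partite planted clique conjecture, no polynomial-time estimator has risk $O(k^{2-\delta}/n)$ over $\G_k$, for any $\delta>0$. Under the ordinary planted clique conjecture the same holds with $3/2$ in place of $2$. The gap therefore occurs for Gaussian and uniform designs, and it persists at arbitrarily large polynomial sample sizes.

\item We give a matching estimator (Theorem~\ref{thm:upper}). For every fixed $d$ and every design density within a constant factor of a log-concave one, a semidefinite program of size $n^{O(d)}$ has risk $O(\sigma^2k_1k_2\log^3n/n)$ over $\G(k_1,k_2)$. It needs no starting value, no separation of the planes and no bound on the coefficients. Up to logarithms, this is the risk of the region-by-region fit in Example~\ref{ex:grid}.

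\item We deduce that smoothing does not remove the computational difficulty (Corollary~\ref{cor:smooth}). Under the assumptions of the lower bound and $\E\|X\|^2<\infty$, the smoothed criterion with smoothing parameter at most $n^{-1/2}$ cannot be minimized to within the statistical error in polynomial time, even for data drawn from the model.
\end{enumerate}
These are worst-case statements for growing $k$. They do not conflict with limit theorems at a fixed parameter, such as those of \citet{Feder75} and \citet{HBS25}.

For $d=1$, dynamic programming attains the least squares rate; see \citet{ADLS16}. In higher fixed dimension, \citet{DLV20} give a fast estimator for functions that are linear on axis-parallel rectangles. \citet{GPGR19} study alternating minimization for a single maximum. For model \eqref{eq:model}, \citet{SGKS20} give a convex program with nonparametric rates. \citet{KanjLee26} prove that a gradient method reaches error $O(\sigma^2dk\log(n/d)/n)$, under separation conditions and from a start near the true parameter. Their initialization takes time exponential in $k$.

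The closest precursor of our estimator is the method of \citet{KurPutterman22} for convex regression, from which we take the idea of examining all simplices spanned by sample points. The local tests are multiscale tests in the sense of \citet{DS01}. The relaxation belongs to the moment hierarchies of \citet{LS91} and \citet{Lasserre01}, and we analyze it by carrying out an identifiability argument inside the hierarchy, as in \citet{HopkinsLi18}. Working this way avoids triangulating the regions, which can require of order $k^{\lceil d/2\rceil}$ simplices.

Planted clique reductions in statistics go back to \citet{BR13}. We use the conversion of edges into Gaussian variables due to \citet{MaWu15} and \citet{BBH18}, and we pass from estimation to detection much as \citet{SBW19} do. Familiar computational gaps in regression, such as that of \citet{ZWJ14}, use growing dimension and a specially constructed design. Here the dimension and the design are fixed, and the clique is hidden by the cancellation in \eqref{eq:cancel}.

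Section~\ref{sec:relax} introduces the relaxation and Section~\ref{sec:algorithm} the estimator. Section~\ref{sec:results} states the risk bounds and the lower bound, which are proved in the appendix. We write $[L]=\{1,\dots,L\}$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Relaxing piecewise affine functions}
\label{sec:relax}
The estimator uses only the following property of model \eqref{eq:model}.

\begin{lemma}\label{lem:chords}
Let $g=h_1-h_2\in\G(k_1,k_2)$, and put $\underline g_j=\ell_{1,j}-h_2$ and $\overline g_j=h_1-\ell_{2,j}$. Then
\[
g=\max_{j\le k_1}\underline g_j=\min_{j\le k_2}\overline g_j .
\]
Let $\ell$ be affine, let $\Delta$ be a simplex, and fix $j$ and $s\in\R$. If $\ell\le\underline g_j+s$ at the vertices of $\Delta$, then $\ell\le g+s$ on $\Delta$. If $\ell\ge\overline g_j+s$ at the vertices, then $\ell\ge g+s$ on $\Delta$.
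\end{lemma}
\begin{proof}
The identities are immediate. The functions $\ell-\underline g_j$ and $\overline g_j-\ell$ are convex, so they attain their maxima over $\Delta$ at vertices. Now use $\underline g_j\le g\le\overline g_j$.
\end{proof}

\subsection{Tests on simplices}
Assume that $n\ge d+2$ and that no hyperplane contains $d+1$ design points. The latter holds almost surely if $P$ has a density. Put $\tau=\sigma\sqrt{2(d+3)\log n}$. The \emph{candidates} for the $i$th fitted value are
\[
\Z_i=\big\{(i,\,Y_i+\tau q/n):q=-n,\dots,n\big\},\qquad \Z=\bigcup_{i=1}^n\Z_i .
\]
For $z=(i,y)$ we call $i$ the index of $z$ and write $X_z=X_i$ and $y_z=y$.

Let $I\subset\Z$ consist of $d+1$ candidates with distinct indices. Let $\Delta_I$ be the simplex with vertices $X_z$, $z\in I$, and let $n_I$ be the number of design points in $\Delta_I$. Let $\ell_I$ be the affine function with $\ell_I(X_z)=y_z$ for $z\in I$. We call $I$ \emph{too high} if
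\[
\sum_{i:\,X_i\in\Delta_I}\big(\ell_I(X_i)-Y_i\big)>2\tau\sqrt{n_I},
\]
and \emph{too low} if the same sum is less than $-2\tau\sqrt{n_I}$.

By Lemma~\ref{lem:chords}, the correct candidates can be split into $k_1$ groups that, with high probability, contain no set that is too high. They can also be split into $k_2$ groups that contain no set that is too low. We relax the search for these two groupings.

\subsection{Relaxed groupings}
Groups $A_1,\dots,A_k\subset\Z$ can be described by the counts $m(I)=\#\{j:I\subset A_j\}$. Let $\zeta\ge0$. A function $m\ge0$ on the subsets of $\Z$ of size at most $d+2$ is a \emph{$\zeta$-relaxed grouping of size $k$} if:
\begin{enumerate}
\item[(G1)] $m(\emptyset)\le k$;
\item[(G2)] $\sum_{z\in\Z_i}m(I\cup\{z\})\le m(I)$ for all $i$ and all $|I|\le d+1$;
\item[(G3)] for all $|I|\le d$, the matrix $\big(m(I\cup B\cup B')\big)_{B,B'}$, indexed by the subsets of $\Z$ of size at most one, has smallest eigenvalue at least $-\zeta$.
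\end{enumerate}
If each $A_j$ contains at most one candidate per index, its counts satisfy these conditions with $\zeta=0$. In particular, the matrix in (G3) is then a sum of positive semidefinite matrices of rank one. From now on we take
\[
\zeta=\big(2(d+2)^3|\Z|^{d+1}\big)^{-1}.
\]
For $\Delta$ the convex hull of $x_0,\dots,x_d$, define
\[
\Delta^*=\Big\{\sum_{j=0}^d\lambda_jx_j:\ \sum_j\lambda_j=1,\ \lambda_j\ge-1\Big\}.
\]
This is a dilate of $\Delta$ by the factor $d+2$.

The next lemma bounds the mass that a relaxed grouping can give to a set in which it uses only small simplices.

\begin{lemma}\label{lem:count}
Let $m$ be a $\zeta$-relaxed grouping of size $k$, let $A\subset\Z$ and let $b\ge d$. Suppose that, for every $I\subset A$ consisting of $d+1$ candidates with distinct indices and with $m(I)>0$, the set $\Delta_I^*$ contains at most $b$ of the design points $\{X_z:z\in A\}$. Then
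\[
\sum_{z\in A}m(\{z\})\le(d+2)bk+1 .
\]
\end{lemma}
\begin{proof}
We may assume $b\le n$. Put $\vartheta=(d+2)b$ and
\[
\Sigma_s=\sum_{(z_1,\dots,z_s)\in A^s}m(\{z_1,\dots,z_s\}),\qquad 0\le s\le d+2 .
\]
Any $d+2$ points of $\R^d$ satisfy a nontrivial affine dependence. Solving it for a point whose coefficient has the largest modulus writes that point as an affine combination of the others, with coefficients in $[-1,1]$. So in every $(d+2)$-tuple, some point lies in the set $\Delta^*$ of the other $d+1$. By symmetry and (G2),
\[
\Sigma_{d+2}\le(d+2)\sum_{(z_0,\dots,z_d)\in A^{d+1}}\nu(z_0,\dots,z_d)\,m(\{z_0,\dots,z_d\}),
\]
where $\nu$ counts the design points of $A$ in the set $\Delta^*$ of $X_{z_0},\dots,X_{z_d}$. If two indices coincide, this set lies in a hyperplane and $\nu\le d\le b$. Otherwise $\nu\le b$ or the term vanishes. Hence $\Sigma_{d+2}\le\vartheta\Sigma_{d+1}$.

Next apply (G3) to the vector with entry $-\vartheta$ at $\emptyset$, entry $1$ at $\{z\}$ for $z\in A$, and $0$ elsewhere. Summing over all tuples in $A^s$, for $s\le d$, gives
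\[
\Sigma_{s+2}-2\vartheta\Sigma_{s+1}+\vartheta^2\Sigma_s\ge-\zeta|\Z|^d(\vartheta^2+|\Z|)\ge-\frac1{d+1},
\]
because $\vartheta^2\le(d+2)^2|\Z|$. With $D_s=\Sigma_{s+1}-\vartheta\Sigma_s$ this reads $\vartheta D_s\le D_{s+1}+1/(d+1)$. Since $\vartheta\ge1$ and $D_{d+1}\le0$, downward induction gives $D_0\le1$. That is, $\Sigma_1\le\vartheta\,m(\emptyset)+1$.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}
We look for a $\zeta$-relaxed grouping $m_1$ of size $k_1$ and a $\zeta$-relaxed grouping $m_2$ of size $k_2$ such that
\begin{equation}\label{eq:program}
\begin{gathered}
m_1(I)=0\ \text{ if $I$ is too high},\qquad m_2(I)=0\ \text{ if $I$ is too low},\\
m_1(\{z\})=m_2(\{z\})=:\pi(z)\ \text{ for all }z,\qquad \sum_{z\in\Z_i}\pi(z)=1\ \text{ for all }i .
\end{gathered}
\end{equation}
The first grouping will prevent overestimation and the second underestimation.

\begin{algorithm}[ht]
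\caption{\texttt{Fitted values from two relaxed groupings}}
\label{alg:main}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{data $(X_i,Y_i)_{i=1}^n$, noise level $\sigma$, integers $1\le k_1,k_2\le n$}
\Output{fitted values $\hat g_1,\dots,\hat g_n$}
Form $\Z$ and list the sets that are too high or too low\;
Search for $\zeta$-relaxed groupings $m_1,m_2$ satisfying \eqref{eq:program}\;
\eIf{the search succeeds}{\Return{$\hat g_i=\sum_{z\in\Z_i}\pi(z)y_z$ for all $i$}\;}{\Return{$\hat g_i=Y_i$ for all $i$}\;}
\end{algorithm}

The search is carried out as follows. All constraints except (G3) define a polytope with $n^{O(d)}$ variables and inequalities, whose coefficients are integers of modulus at most $n$. If it is nonempty, we maximize over it the smallest eigenvalue of the matrices in (G3). This function is concave, so the ellipsoid method maximizes it to accuracy $\zeta$ in time $n^{O(d)}$ \citep{GLS88}. The search succeeds if the resulting point satisfies (G3). In particular, it succeeds whenever \eqref{eq:program} has a solution made of $0$-relaxed groupings.

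\section{Statistical properties: risk with and without a limit on computation}
\label{sec:results}

\subsection{The smoothed least squares estimator}
\label{sec:lse}
For $\mu>0$, let $g_\theta^\mu$ be obtained from $g_\theta\in\G_k$ by replacing each maximum $\max_j\ell_j$ by $\mu\log(k^{-1}\sum_je^{\ell_j/\mu})$. This is the entropy smoothing of \citet{HBS25}. Put $g^0_\theta=g_\theta$ and
\[
M_n^\mu(\theta)=\frac1n\sum_{i=1}^n\big(Y_i-g_\theta^\mu(X_i)\big)^2,\qquad
\mathcal E^\mu(\theta)=M_n^\mu(\theta)-\min_{\Theta_k}M_n^\mu .
\]
The following benchmark is standard. We record it in a form that allows for optimization error.

\begin{lemma}\label{lem:lse}
Let $\E\|X\|^2<\infty$, $n\ge2$, $\mu\ge0$ and $g\in\G_k$. Every estimator $\hat\theta$ with values in $\Theta_k$ satisfies
\[
R_n(g_{\hat\theta},g)\le C\Big(\frac{k\log n}{n}+\mu^2\log^2k+\E\,\mathcal E^\mu(\hat\theta)\Big),
\]
where $C$ depends only on $d$, $\sigma$ and $P$.
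\end{lemma}
For $\mu\le n^{-1/2}$, an exact minimizer of $M_n^\mu$ thus has risk $O(k\log n/n)$.

\subsection{An upper bound in polynomial time}
\label{sec:upper}
\begin{assumption}[Design, upper bound]\label{as:lc}
There are a log-concave probability density $f$ on $\R^d$ and a constant $\kappa\ge1$ such that $P$ has a density between $f/\kappa$ and $\kappa f$.
\end{assumption}
This covers Gaussian designs and all densities that are supported on a convex body and bounded above and below there. The algorithm does not use $f$ or $\kappa$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:lc} hold, let $n\ge d+2$ and let $k_1,k_2\le n$. Algorithm~\ref{alg:main} runs in time $n^{O(d)}$ and satisfies
\[
\sup_{g\in\G(k_1,k_2)}R_n(\hat g,g)\le C\sigma^2\,\frac{k_1k_2\log^3n}{n},
\]
where $C$ depends only on $d$ and $\kappa$. If $k_1$ and $k_2$ are unknown, run the algorithm with sizes $(1,1),\dots,(n,n)$ and keep the first successful run, or the last run if none succeeds. The bound then holds with $\max\{k_1,k_2\}^2$ in place of $k_1k_2$.
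\end{theorem}

\subsection{A lower bound for polynomial-time estimators}
\label{sec:lower}
As is customary for reductions to Gaussian models, algorithms may compute with real numbers, evaluate elementary functions, and draw uniform and Gaussian variables at unit cost. Estimators may be randomized and may know $k$, $\sigma$ and $P$. Their fitted values need not come from a member of the model.

\begin{assumption}[Design, lower bound]\label{as:cube}
We have $d\ge6$. On some axis-parallel cube, $P$ has a density bounded above and below by positive constants. A sample of size $n$ from $P$ can be generated in time polynomial in $n$.
\end{assumption}
The density condition follows from Assumption~\ref{as:lc}, since a log-concave density is positive and continuous in the interior of its support.

In the next two assumptions, the null hypothesis is a graph whose edges are present independently with probability $1/2$. Under the alternative, all edges within a random set of vertices are added. A test \emph{succeeds} if both of its error probabilities tend to zero.

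\begin{assumption}[Planted clique]\label{as:pc}
Let the graph have $N$ vertices, and let the set be uniform among those of size $\lceil N^{1/2-\gamma}\rceil$. For every fixed $\gamma\in(0,1/2)$, no polynomial-time test succeeds as $N\to\infty$.
\end{assumption}

\begin{assumption}[Partite planted clique]\label{as:ppc}
Let the vertices form $K$ known blocks of size $\lceil K^{1+\gamma}\rceil$, and let the set consist of one independent uniform vertex from each block. For every fixed $\gamma>0$, no polynomial-time test succeeds as $K\to\infty$.
\end{assumption}

Both are unproved. The first is the usual planted clique conjecture \citep{Jerrum92,AKS98}. The second is a weak form of the $k$-PC conjecture of \citet{BB20}, who give evidence for it. In both, the clique is polynomially smaller than the square root of the number of vertices.

Our main result is the following.

\begin{theorem}\label{thm:lower}
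Let Assumption~\ref{as:cube} hold. Put $a=3/2$ under Assumption~\ref{as:pc} and $a=2$ under Assumption~\ref{as:ppc}. Fix $\sigma>0$, $\delta>0$ and an integer $A\ge86$, and let $n=k^A$. Then every polynomial-time estimator $\hat g$ satisfies
\[
\limsup_{k\to\infty}\ \frac{n}{k^{a-\delta}}\ \sup_{g\in\G_k}R_n(\hat g,g)=\infty .
\]
\end{theorem}

Under Assumptions~\ref{as:lc}, \ref{as:cube} and~\ref{as:ppc}, and for these sample sizes, the best exponent of $k$ attainable in polynomial time is therefore exactly $2$. The LSE attains the exponent $1$.

\begin{corollary}\label{cor:smooth}
In the setting of Theorem~\ref{thm:lower}, let $\E\|X\|^2<\infty$, $\delta<1/2$ and $0\le\mu\le n^{-1/2}$. No polynomial-time algorithm returns $\hat\theta\in\Theta_k$ with $\E\,\mathcal E^\mu(\hat\theta)=O(k^{a-\delta}/n)$ uniformly over $g\in\G_k$.
\end{corollary}
\begin{proof}
Since $a-\delta>1$, Lemma~\ref{lem:lse} would give $g_{\hat\theta}$ risk $O(k^{a-\delta}/n)$, contradicting Theorem~\ref{thm:lower}.
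\end{proof}

The corollary applies to quasi-Newton iterations with any smoothing schedule and any restart rule, as long as the total work is polynomial.

The results have the following limits. The hard functions lie close to zero and share planes between the two maxima, so Theorem~\ref{thm:lower} does not apply to subclasses on which the parameter is well identified. We have not determined the optimal exponent for $2\le d\le5$, nor the optimal rate when $k_1$ and $k_2$ have very different orders. The number $86$ has not been optimized. Algorithm~\ref{alg:main} returns fitted values rather than parameters, and its running time makes it a theoretical tool.

\appendix
\section{Proofs of Sections~\ref{sec:lse} and~\ref{sec:upper}}
In the appendix a function is identified with its vector of values at the design points, and $\|\cdot\|$ is the Euclidean norm.

\subsection{The least squares benchmark}
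\begin{proof}[Proof of Lemma~\ref{lem:lse}]
Write $g=g_{\theta_0}$. A smoothed maximum $h^\mu$ satisfies $h-\mu\log k\le h^\mu\le h$. Hence $\|g_\theta^\mu-g_\theta\|\le b:=\sqrt n\,\mu\log k$. Also,
\[
|g_\theta^\mu(x)-g_{\theta'}^\mu(x)|\le2(1+\|x\|_1)\|\theta-\theta'\|_\infty .
\]
Take a $1/n$-net of $\Theta_k$ in the maximum norm with $(n+1)^{2k(d+1)}$ points. Then $g^\mu_{\hat\theta}$ is within distance
\[
e=\frac2n\Big(\sum_i(1+\|X_i\|_1)^2\Big)^{1/2}
\]
of $g_{\theta'}^\mu$ for some net point $\theta'$. Let $\xi$ be the maximum over the net of $|\langle\eps,g^\mu_{\theta'}-g^\mu_{\theta_0}\rangle|/\|g^\mu_{\theta'}-g^\mu_{\theta_0}\|$, with $0/0=0$. We have $\xi\le\|\eps\|$. The Gaussian maximal inequality gives $\E\xi^2\le Ck\log n$, and Cauchy--Schwarz gives $\E[\|\eps\|e]\le C$.

Put $D=\|g^\mu_{\hat\theta}-g^\mu_{\theta_0}\|$. Expanding $M_n^\mu(\hat\theta)\le M_n^\mu(\theta_0)+\mathcal E^\mu(\hat\theta)$ yields
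\[
D^2\le2\langle Y-g^\mu_{\theta_0},\,g^\mu_{\hat\theta}-g^\mu_{\theta_0}\rangle+n\mathcal E^\mu(\hat\theta)
\le2(b+\xi)D+4\|\eps\|e+n\mathcal E^\mu(\hat\theta).
\]
Thus $D^2\le4(b+\xi)^2+8\|\eps\|e+2n\mathcal E^\mu(\hat\theta)$. Take expectations and use $\|g_{\hat\theta}-g\|\le D+2b$.
\end{proof}

\subsection{The risk of Algorithm~\ref{alg:main}}
Constants in this subsection depend only on $d$ and $\kappa$. To apply Lemma~\ref{lem:count}, we divide the design into layers on which the density is roughly constant.

\begin{lemma}\label{lem:layers}
Under Assumption~\ref{as:lc} there are disjoint sets $B_1,\dots,B_{t_n}\subset\R^d$, with $t_n=\lceil6\log n\rceil$, such that the following holds with probability at least $1-Cn^{-2}$. Every design point lies in some $B_t$, and every simplex $\Delta$ spanned by $d+1$ design points in the same $B_t$ satisfies
\[
\#\{i:X_i\in\Delta^*\cap B_t\}\le C\big(\#\{i:X_i\in\Delta\}+\log n\big).
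\]
\end{lemma}
\begin{proof}
Let $f_*=\sup f$. The sets $K_t=\{f>e^{-t}f_*\}$ are convex, and $K_0=\emptyset$. Put $B_t=K_t\setminus K_{t-1}$. Log-concavity gives $\sqrt{f(x)f(x')}\le f((x+x')/2)$, and so $\int\sqrt{ff_*}\le2^d$. Therefore
\[
P(K_t^c)\le\kappa e^{-t/2}\int\sqrt{ff_*}\le\kappa2^de^{-t/2}.
\]
A union bound over the design points proves the first claim.

Fix $d+1$ indices and condition on the corresponding design points. If they lie in $B_t$, then $\Delta\subset K_t$, and
\[
P(\Delta^*\cap B_t)\le\kappa e^{1-t}f_*(d+2)^d\vol(\Delta)\le e\kappa^2(d+2)^dP(\Delta).
\]
The numbers of other design points in $\Delta^*\cap B_t$ and in $\Delta$ are binomial. A binomial variable $Z$ with mean $\nu$ satisfies $\P(Z\ge2\nu+s)\le e^{-s}$ and $\P(Z\le\nu/2-s)\le e^{-s}$, by Markov's inequality for $e^{\pm Z}$. Take $s=(d+3)\log n$ and a union bound over the at most $n^{d+1}$ index sets.
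\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the at most $n^{d+1}$ convex hulls $\Delta$ of between $1$ and $d+1$ design points. By the Gaussian tail bound, with probability at least $1-2n^{-2}$ all of them satisfy
\begin{equation}\label{eq:noise}
\Big|\sum_{i:\,X_i\in\Delta}\eps_i\Big|\le\tau\sqrt{\#\{i:X_i\in\Delta\}} .
\end{equation}
In particular, $|\eps_i|\le\tau$ for all $i$. We work on this event and on the event of Lemma~\ref{lem:layers}.

\medskip\noindent\textbf{The search succeeds.}
For each $i$ choose $z_i\in\Z_i$ with $|y_{z_i}-g(X_i)|\le\tau/n$. Split $z_1,\dots,z_n$ into groups $A_1,\dots,A_{k_1}$ so that $g(X_z)=\underline g_j(X_z)$ for $z\in A_j$. If $I\subset A_j$ has $d+1$ elements, Lemma~\ref{lem:chords} gives $\ell_I\le g+\tau/n$ on $\Delta_I$. By \eqref{eq:noise},
\[
\sum_{i:\,X_i\in\Delta_I}(\ell_I(X_i)-Y_i)\le\tau+\tau\sqrt{n_I}\le2\tau\sqrt{n_I},
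\]
so $I$ is not too high. In the same way, grouping by the functions $\overline g_j$ produces no set that is too low. The counts of these two groupings solve \eqref{eq:program} and are $0$-relaxed.

\medskip\noindent\textbf{Every solution is accurate.}
Let $m_1,m_2,\pi$ be the solution found. For $s>0$, $j\le k_2$ and $t\le t_n$, put
\[
A=\{z\in\Z:\ X_z\in B_t,\ y_z\ge\overline g_j(X_z)+s\}.
\]
Let $I\subset A$ consist of $d+1$ candidates with distinct indices, and suppose $m_1(I)>0$. Lemma~\ref{lem:chords} gives $\ell_I\ge g+s$ on $\Delta_I$. As $I$ is not too high, \eqref{eq:noise} implies $sn_I\le3\tau\sqrt{n_I}$, that is, $n_I\le9\tau^2/s^2$. By Lemma~\ref{lem:layers}, we may apply Lemma~\ref{lem:count} to $m_1$ and $A$ with $b=C(\tau^2/s^2+\log n)$.

Since $g=\min_j\overline g_j$, every $z$ with $y_z\ge g(X_z)+s$ belongs to one of these $k_2t_n$ sets $A$. Hence
\[
\pi\{z:y_z-g(X_z)\ge s\}\le Ck_1k_2\log n\,\Big(\frac{\tau^2}{s^2}+\log n\Big).
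\]
The same argument with $m_2$ and the $k_1$ functions $\underline g_j$ bounds $\pi\{z:y_z-g(X_z)\le-s\}$ by the same quantity. Moreover, $\pi$ has total mass $n$, and $|y_z-g(X_z)|\le2\tau$ for all $z$. Jensen's inequality gives
\begin{align*}
\|\hat g-g\|^2&\le\int_0^{2\tau}2s\,\pi\{z:|y_z-g(X_z)|\ge s\}\,ds\\
&\le\tau^2+Ck_1k_2\log n\int_{\tau/\sqrt n}^{2\tau}\Big(\frac{\tau^2}{s}+s\log n\Big)ds
\le Ck_1k_2\tau^2\log^2n .
\end{align*}

\medskip\noindent\textbf{Conclusion.}
For every outcome, $|\hat g_i-g(X_i)|\le\tau+|\eps_i|$. The exceptional event has probability at most $Cn^{-2}$, so by Cauchy--Schwarz it contributes at most $C\tau^2/n$ to the risk. This proves the bound.

If $k_1$ and $k_2$ are unknown, the first step shows that the search succeeds at some size $(k',k')$ with $k'\le\max\{k_1,k_2\}$. The second step then applies with $k'(k_1+k_2)$ in place of $k_1k_2$.
\end{proof}

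\section{Proofs of Section~\ref{sec:lower}}
We first construct a family of regression functions indexed by pairs of sets. We then simulate data from this family using a random matrix, and finally obtain the matrix from a graph. Constants may depend on $d$, $P$ and $\sigma$, and $L$ is a large integer.

\subsection{Hiding a submatrix in a difference of two maxima}
Call a pair $(S,T)$ of subsets of $[L]^2$ \emph{admissible} if $|S|\le L$ and $T$ contains at most one element of each block $\{j\}\times[L]$. Empty sets are allowed. Put $r=(L+1)^2$.

\begin{lemma}\label{lem:family}
Let $d\ge6$ and $L\ge2d$. There are functions $G_0$ and $\psi_{uv}$, for $u,v\in[L]^2$, that can be evaluated in time polynomial in $L$ and have the following property. For every admissible $(S,T)$ there is $G_{S,T}\in\G(9L,9L)$, with coefficients of modulus at most $CL^{31}$, such that
\begin{equation}\label{eq:decomp}
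G_{S,T}=G_0+\sum_{u\in S,\,v\in T}\psi_{uv}+e_{S,T},
\end{equation}
where:
\begin{enumerate}
\item[(i)] the $L^4$ functions $\psi_{uv}$ and the function $e_{S,T}$ vanish outside $[-3r,3r]^d$, and no two of them are nonzero at the same point;
\item[(ii)] $0\le\psi_{uv}\le1/L$ and $cL^{-20}\le r^{-d}\int\psi_{uv}^2\le CL^{-20}$;
\item[(iii)] $r^{-d}\int e_{S,T}^2\le CL^{-21}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=1/(16L)$. We construct the functions $w$, $V$ and $H$ of Example~\ref{ex:cancel}.

\medskip\noindent\textbf{Step 1: encoding $S$ in $x_1,\dots,x_4$.}
Let $Q$ be the polygon with vertices $(s,s^2)$, $s=0,\dots,L+1$. The polytope $Q\times Q$ has only $2(L+2)$ facets, but more than $L^2$ vertices. For $t\in[L]$ and $u=(t,t')\in[L]^2$, define the affine functions
\[
q_t(x_1,x_2)=x_2-2tx_1+t^2,\qquad q_u(x)=q_t(x_1,x_2)+q_{t'}(x_3,x_4).
\]
We have $q_t(s,s^2)=(s-t)^2$. Checking the vertices gives
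\begin{equation}\label{eq:caps}
q_u\ge0\quad\text{and}\quad q_u+q_{u'}\ge1\quad\text{on }Q\times Q,\qquad u\ne u'.
\end{equation}
Let $U=\max_{u\in S}(\eta-q_u)$, with $U=-\infty$ if $S$ is empty.

\medskip\noindent\textbf{Step 2: encoding $T$ in $x_5,x_6$.}
For $j\in[L]$ let $\phi_j(y)=(2j-1)y-j(j-1)$, and put $\phi=\max_j\phi_j$. For $v=(j,b)\in[L]^2$ let
\[
c_v=j-\frac34+\frac{2b-1}{4L}.
\]
The intervals $J_v=\{y:|y-c_v|<4\eta\}$ are disjoint, and $J_v\subset[j-\frac34,j-\frac14]$. Put $\rho_j(y)=|y-c_v|/4$ if $T$ contains an element $v$ of block $j$, and $\rho_j=1/4$ otherwise. Define
\[
\chi=\max_{j\in[L]}(\phi_j+\rho_j),\qquad\rho=\chi-\phi\ge0 .
\]
Then $\chi$ is convex with at most $2L$ pieces. We claim that
\begin{equation}\label{eq:rho}
\rho(y)=\tfrac14|y-c_v|\ \text{ for }y\in J_v,\ v\in T,\qquad
\rho(y)\ge\eta\ \text{ for }y\notin\bigcup_{v\in T}J_v .
\end{equation}
For the second statement, choose $j$ with $\phi(y)=\phi_j(y)$. Then $\rho(y)\ge\rho_j(y)\ge\eta$. For the first, note that $\phi_i(y)-\phi_{i+1}(y)=2(i-y)$. For $y\in[j-\frac34,j-\frac14]$ and $j'\ne j$ it follows that
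\[
\phi_j(y)-\phi_{j'}(y)\ge\frac{|j-j'|}2\ge\frac{|j-j'|+1}4\ge\rho_{j'}(y).
\]
So $\phi=\phi_j$ and $\chi=\phi_j+\rho_j$ on this interval, which proves \eqref{eq:rho}.

Now put
\[
V(x)=\phi(x_5)-x_6,\qquad w(x)=\chi(x_5)-x_6=V(x)+\rho(x_5).
\]
The function $V$ does not depend on $(S,T)$. The univariate convex function $\chi+\phi$ has at most $3L$ pieces. Hence $w+V_+=\max\{w,w+V\}$ is a maximum of at most $5L$ planes.

\medskip\noindent\textbf{Step 3: the function $G_{S,T}$.}
Let $\Omega=Q\times Q\times[-r,r]^{d-4}\subset[-r,r]^d$. Since $Q$ contains the triangle with vertices $(0,0),(1,1),(2,4)$, the polytope $\Omega$ contains a ball of radius $c$ around $o=(1,\frac53,1,\frac53,0,\dots,0)$. Let
\[
W(x)=\inf\{\lambda>0:x-o\in\lambda(\Omega-o)\}-1 .
\]
Then $\Omega=\{W\le0\}$, and $W$ is a maximum of $2L+2d-4$ planes with coefficients bounded by $C$. Also $\|x-o\|_\infty\le2r(1+W(x))$.

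Put $\beta=L^{-27}$. Wherever $W\ge\beta$, we have
\begin{equation}\label{eq:outside}
w+V_+\le CL^2(1+\|x\|_\infty)\le\Gamma W,\qquad\Gamma=C_1L^4/\beta=C_1L^{31},
\end{equation}
for a constant $C_1$ that does not depend on $T$. Define
\[
H=\max\{U,\Gamma W\},\qquad G_{S,T}=\max\{w,H\}-\max\{w+V_+,H\}.
\]
Each maximum involves at most $5L+L+(2L+2d-4)\le9L$ planes, with coefficients bounded by $CL^{31}$.

\medskip\noindent\textbf{Step 4: the decomposition.}
Put $G_0=-V_+\mathbf 1_\Omega$ and
\[
\psi_{uv}=\mathbf 1_\Omega\cdot\Big(\min\big\{V,\ \eta-q_u-\tfrac14|x_5-c_v|-V\big\}\Big)_+ .
\]
If $\psi_{uv}(x)>0$, then $q_u(x)<\eta$ and $x_5\in J_v$. By \eqref{eq:caps}, these conditions determine $u$ and $v$.

Let $x\in\Omega$. If $V(x)>0$, then $w(x)>0\ge\Gamma W(x)$. So \eqref{eq:cancel} gives, on $\Omega$,
\[
G_{S,T}-G_0=\Big(\min\big\{V,\ \eta-\min_{u\in S}q_u-\rho(x_5)-V\big\}\Big)_+ .
\]
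By \eqref{eq:caps} and \eqref{eq:rho}, the right side vanishes unless $q_u<\eta$ and $x_5\in J_v$ for some $u\in S$ and $v\in T$. In that case it equals $\psi_{uv}$. Thus the remainder $e_{S,T}$ defined by \eqref{eq:decomp} vanishes on $\Omega$.

Where $W\ge\beta$, \eqref{eq:outside} gives $G_{S,T}=0$, so $e_{S,T}$ vanishes there too. The remaining layer $\{0<W<\beta\}$ lies in $[-3r,3r]^d$ and has volume $((1+\beta)^d-1)\vol(\Omega)\le C\beta r^d$. On this layer, $|e_{S,T}|=|G_{S,T}|\le V_+\le CL^3$. This proves (i) and (iii).

\medskip\noindent\textbf{Step 5: the size of $\psi_{uv}$.}
Clearly $0\le\psi_{uv}\le\eta$. For $u=(t,t')$, replace the first six coordinates by
\[
\big(x_1-t,\ q_t(x_1,x_2),\ x_3-t',\ q_{t'}(x_3,x_4),\ x_5-c_v,\ V\big).
\]
This change of variables preserves volume. It maps $Q\cap\{q_t<1\}$ onto $\{(\xi,q):|\xi|\le q<1\}$, and likewise for $t'$. The constraints $|x_5|,|x_6|\le r$ hold automatically when $x_5\in J_v$ and $0<V<\eta$. In the new coordinates, $\psi_{uv}$ is therefore $\eta\,\Psi(\cdot/\eta)$ for one fixed bounded function $\Psi$ on $\R^6$, with bounded support and $\int\Psi^2>0$. Hence
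\[
\int\psi_{uv}^2=\eta^8(2r)^{d-6}\int\Psi^2 ,
\]
which gives (ii).
\end{proof}

\subsection{Simulating the regression data}
Let $\Lambda$ be the dilation and translation that maps the cube of Assumption~\ref{as:cube} onto $[-3r,3r]^d$. For $n\ge L^{86}$ put
\[
\alpha=\frac{\sigma L^{10}}{\sqrt n\,\log L},\qquad g_{S,T}=\alpha\,G_{S,T}\circ\Lambda,\qquad g_0=\alpha\,G_0\circ\Lambda .
\]
The coefficients of $g_{S,T}$ are at most $C\alpha L^{33}\le C/\log L$ in modulus. So $g_{S,T}\in\G_{9L}$ for large $L$.

An \emph{$(S,T)$-matrix} is a matrix $(E_{uv})_{u,v\in[L]^2}$ whose entries equal $1$ on $S\times T$ and are independent fair bits elsewhere.

\begin{lemma}\label{lem:reduction}
Let Assumption~\ref{as:cube} hold and let $n\ge L^{86}$. There is a randomized algorithm that runs in time polynomial in $n$, does not know $(S,T)$, and turns an $(S,T)$-matrix into data $(X_i,Y_i)_{i=1}^n$. As $L\to\infty$, uniformly over admissible $(S,T)$:
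\begin{enumerate}
\item[(a)] the law of the data is within $o(1)$ in total variation of the regression model with function $g_{S,T}$;
\item[(b)] with probability $1-o(1)$ over the design,
\[
\|g_{S,T}-g_0\|^2\ge\frac{c\,|S||T|}{\log^2L}\qquad\text{and}\qquad\|g_{\emptyset,\emptyset}-g_0\|\le1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $X_1,\dots,X_n$ from $P$. On $[-3r,3r]^d$, the density of $\Lambda X$ lies between $cr^{-d}$ and $Cr^{-d}$. Define
\[
s_{uv}=\frac\alpha\sigma\,\|\psi_{uv}\circ\Lambda\| .
\]
By Lemma~\ref{lem:family}(ii), $\|\psi_{uv}\circ\Lambda\|^2$ has mean of order $nL^{-20}$ and variance at most $CnL^{-22}$. Chebyshev's inequality and a union bound show that, with probability at least $1-CL^{22}/n$,
\begin{equation}\label{eq:s}
\frac{c}{\log L}\le s_{uv}\le\frac{C}{\log L}\qquad\text{for all }u,v .
\end{equation}
By Lemma~\ref{lem:family}(iii),
\begin{equation}\label{eq:rem}
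\E\,\|\alpha\,e_{S,T}\circ\Lambda\|^2\le C\alpha^2nL^{-21}\le C/L .
\end{equation}
Together with Lemma~\ref{lem:family}(i), these bounds prove (b).

If some $s_{uv}$ is zero, the algorithm returns $Y=0$. Otherwise it converts each entry $E_{uv}$ independently into a real number $Z_{uv}$. Write $s=s_{uv}$, and let $\varphi_s$ be the $N(s,1)$ density.
\begin{itemize}
\item If $E_{uv}=1$, draw $Z_{uv}$ from $\varphi_s$.
\item If $E_{uv}=0$, draw $Z$ from $\varphi_0$ and accept it with probability $(1-\varphi_s(Z)/(2\varphi_0(Z)))_+$. Try at most $L$ times. Let $Z_{uv}$ be the first accepted value, or $0$ if there is none.
\end{itemize}
Condition on a design that satisfies \eqref{eq:s}. Then
\[
\omega:=\int(\varphi_s-2\varphi_0)_+\le\P\Big(N(0,1)>\frac{\log2}{s}-\frac s2\Big)\le e^{-c\log^2L}.
\]
Each trial is accepted with probability $(1+\omega)/2$. An accepted value has density $(2\varphi_0-\varphi_s)_+/(1+\omega)$, which is within $2\omega$ of $2\varphi_0-\varphi_s$ in $L_1$. So if $E_{uv}$ is a fair bit, the law of $Z_{uv}$ is within $\omega+2^{-L}$ of $N(0,1)$ in total variation. Sum these errors over the $L^4$ entries. Up to $o(1)$ in total variation, the $Z_{uv}$ are then independent normal variables of variance one, with mean $s_{uv}$ on $S\times T$ and mean zero elsewhere.

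Let $b_{uv}\in\R^n$ be the unit vector in the direction of $\psi_{uv}\circ\Lambda$. These vectors have disjoint supports, so they are orthonormal. Draw $\xi\sim N(0,I_n)$ and return
\[
Y=g_0+\sigma\xi+\sigma\sum_{u,v}\big(Z_{uv}-\langle\xi,b_{uv}\rangle\big)b_{uv}.
\]
Up to $o(1)$ in total variation, $Y$ is conditionally normal with covariance $\sigma^2I_n$ and mean
\[
g_0+\sigma\sum_{u\in S,\,v\in T}s_{uv}b_{uv}=g_{S,T}-\alpha\,e_{S,T}\circ\Lambda .
\]
The total variation distance between $N(y,\sigma^2I_n)$ and $N(y',\sigma^2I_n)$ is at most $\|y-y'\|/\sigma$. Averaging over the design and using \eqref{eq:rem} proves (a).
\end{proof}

\subsection{From estimation to detection}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\delta<1/2$. Suppose that a polynomial-time estimator satisfies $\sup_{g\in\G_k}R_n(\hat g,g)\le Ck^{a-\delta}/n$ for all large $k$. Take $k=9L$ and $n=k^A\ge L^{86}$.

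Given a matrix, generate data by Lemma~\ref{lem:reduction}, compute $\hat g$, and reject if
\[
\|\hat g-g_0\|^2>L^{a-\delta/2}.
\]
This takes time polynomial in $L$. For an $(S,T)$-matrix with $(S,T)$ admissible, Markov's inequality and Lemma~\ref{lem:reduction}(a) give $\|\hat g-g_{S,T}\|^2\le L^{a-3\delta/4}$ with probability $1-o(1)$. By Lemma~\ref{lem:reduction}(b) and the triangle inequality, the test accepts a matrix of fair bits with probability $1-o(1)$. It rejects with probability $1-o(1)$, uniformly over admissible pairs with
\begin{equation}\label{eq:size}
|S||T|\ge cL^{a-\delta/5}.
\end{equation}

It remains to obtain such a matrix from a graph. We choose two disjoint sets of vertices and label each injectively by elements of $[L]^2$. Let $E_{uv}$ indicate the edge between vertex $u$ of the first set and vertex $v$ of the second, and fill all unused entries with fresh fair bits. Under the null hypothesis, all entries are independent fair bits. Under the alternative, conditionally on the planted set, we get an $(S,T)$-matrix, where $S$ and $T$ are the labels of the planted vertices in the two sets. Put $\gamma=\delta/20$.

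\medskip\noindent\textbf{Partite planted clique, $a=2$.}
Let $L=\lceil K^{1+\gamma}\rceil$. Use $\lfloor K/2\rfloor$ blocks for each of the two sets, and give the $b$th vertex of the $j$th block of a set the label $(j,b)$. Then $(S,T)$ is admissible, and
\[
|S||T|=\lfloor K/2\rfloor^2\ge cL^{2-2\gamma}.
\]
So \eqref{eq:size} holds and the test succeeds, contradicting Assumption~\ref{as:ppc}.

\medskip\noindent\textbf{Planted clique, $a=3/2$.}
Let $L$ be the largest perfect square with $2L^2\le N$, so that $N$ is of order $L^2$. Take $L^2$ vertices as the first set. Take $L^{3/2}$ other vertices as the second, labelled by $[L]\times[\sqrt L]$.

Each vertex is planted with a probability $p$ of order $L^{-1-2\gamma}$. The sizes $|S|$ and $|T|$ are hypergeometric. By Chebyshev's inequality, with probability $1-o(1)$ they are of order $L^{1-2\gamma}$ and $L^{1/2-2\gamma}$, respectively. There are at most $L^2$ pairs of vertices of the second set that share a block. So $T$ has two elements in one block with probability at most $L^2p^2\le CL^{-4\gamma}=o(1)$.

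With probability $1-o(1)$, the pair $(S,T)$ is therefore admissible and satisfies $|S||T|\ge cL^{3/2-4\gamma}$, which is \eqref{eq:size}. The test succeeds, contradicting Assumption~\ref{as:pc}.
\end{proof}

\end{document}
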